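# A Short Proof of the Two-Spike Necessary Optimality Condition for Control Problems with State Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short, self-contained proof is given of the two-spike optimality condition of Korytowski and Szymkat. The condition concerns Mayer problems with free final state and a scalar state constraint. It applies to optimal controls with finitely many boundary arcs, generated by a smooth feedback and entered nontangentially, and with no touch points. The comparison trajectories are kept strictly inside the constraint, so their entry times never have to be found.

**Keywords:** optimal control; state constraint; spike variations; necessary optimality conditions

## 1. Introduction

Optimality conditions for problems with state constraints are usually obtained in one of two ways. One may differentiate the constraint along the boundary arcs, following Gamkrelidze [1] (see the survey [2]). One may also use nonsmooth or functional analysis, which leads to multipliers that are measures [3,4]. Korytowski and Szymkat [5] derived conditions directly from spike variations, for an arbitrary set of control values. Their main result, Theorem 2 of [5], compares the effects of two spikes placed in one boundary interval. Its proof, the only one known to us, follows the perturbed trajectory back to the boundary and differentiates each later entry time. It then passes through a one-spike minimum principle, two more lemmas, and a case analysis for coinciding spikes.

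Our purpose is to prove the same theorem without these steps. After the first spike, the perturbed trajectory does not return to the boundary. It switches to the boundary feedback at times prescribed in advance, which leave a small margin. Each entry point then acts as one more spike, and only the classical first-order formula for spikes is needed. The margin changes the first variation of the cost by an explicit term, which vanishes with it. What remains is a single linear inequality that contains all three assertions of the theorem. Related ideas from earlier work are credited in Section 6.

We use the setting of [5]. The cost $Q(u)=q(x(T))$ is minimized subject to

$$\dot x(t)=f(x(t),u(t)),\qquad x(0)=x_0\in R^n,\qquad g(x(t))\le 0,\qquad t\in[0,T], \tag{1}$$

with $x_0$ and $T$ fixed. The controls are piecewise continuous,[^1] with values in an arbitrary set $U\subset R$, and their trajectories are assumed to exist on $[0,T]$. The functions $f$ and $q$ are $C^1$. The scalar function $g$ is $C^2$, with $\partial g\neq0$ where $g=0$. Gradients are columns, and the derivative of a vector function is its transposed Jacobian. We write

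$$\dot g(\xi,v)=\partial g(\xi)^{\mathsf T}f(\xi,v).$$

A control is *admissible* if its trajectory satisfies (1), and *optimal* if it has the least cost among the admissible ones. A *boundary interval* is a nonempty right-open interval on which $g(x(t))=0$. The ends of the maximal boundary intervals, other than $0$ and $T$, are the *entry points* (left ends) and the *exit points* (right ends). Let $\Theta$ be the union of the boundary intervals. An admissible control $u$ with trajectory $x$ is *verifiable* if:

(V1) there are finitely many maximal boundary intervals;

(V2) every zero of $g(x(\cdot))$ lies in the closure of a boundary interval;

(V3) $\dot g(x(t),u(t-))>0$ at the entry points, and $\dot g(x(t),u(t))<0$ at the exit points;

(V4) on an open set $X$ containing all points $x(t)$ with $g(x(t))=0$, there is a $C^1$ function $w$ such that $w(\xi)\in U$ and $\dot g(\xi,w(\xi))=0$ whenever $\xi\in X$ and $g(\xi)\le0$.

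For $\xi$ near $x(t)$, put $F(t,\xi)=f(\xi,w(\xi))$ if $t\in\Theta$, and $F(t,\xi)=f(\xi,u(t))$ otherwise. As in [5], the feedback $w$ is understood to generate the boundary arcs:

$$\dot x(t)=F(t,x(t))\quad\text{for almost all } t. \tag{2}$$

We count (2) as part of verifiability; Section 5 shows that it cannot be omitted. By right-continuity, it gives $f(x(t),u(t))=f(x(t),w(x(t)))$ for every $t\in\Theta$.

[^1]: A control has finitely many discontinuities and finite left limits. It is right-continuous on $[0,T[$ and left-continuous at $T$.

## 2. The Control Variation and Trajectory Variation

Let $u$ be verifiable, and let $\theta$ be a maximal boundary interval. Fix $t_1<t_2$ in $\theta$, values $v_1,v_2\in U$, and numbers $\eta,\gamma>0$. Let $t_3<\dots<t_m$ be the entry points greater than $t_2$, with $m=2$ if there are none. Put $v_j=u(t_j-)$ for $j\ge3$. For $j=1,\dots,m$, denote

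$$e_j=f(x(t_j),v_j)-f(x(t_j),w(x(t_j))),\qquad a_j=\dot g(x(t_j),v_j)=\partial g(x(t_j))^{\mathsf T}e_j .$$

By (V3), $a_j>0$ for $j\ge3$.

The *trajectory variation* $z$ is the right-continuous function that vanishes before $t_1$ and satisfies

$$\dot z=\partial_2F(t,x(t))^{\mathsf T}z\quad (t\neq t_j),\qquad z(t_j)=z(t_j-)+\kappa_je_j . \tag{3}$$

Here $\kappa_1=1$ and $\kappa_2=\eta$. For $j\ge3$, the real numbers $\kappa_j$ are chosen successively so that

$$\partial g(x(t_j))^{\mathsf T}z(t_j)=-\gamma , \tag{4}$$

which is possible because $a_j\ne0$.

For small $\varepsilon>0$, put $\sigma_j=t_j+\kappa_j\varepsilon$. Let $I_j$ be the left-closed, right-open interval with ends $t_j$ and $\sigma_j$. We define $u^\varepsilon$ together with its trajectory $x^\varepsilon$, starting from $x_0$, by three rules:

(a) on $I_1$ and $I_2$, $u^\varepsilon$ equals $v_1$ and $v_2$, respectively;

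(b) on $I_j$, $j\ge3$, we take $u^\varepsilon(t)=w(x^\varepsilon(t))$ if $\kappa_j<0$, and $u^\varepsilon(t)=u(t_j-\varepsilon)$ if $\kappa_j>0$;[^2]

(c) at all other $t<T$, we take $u^\varepsilon(t)=w(x^\varepsilon(t))$ if $t\in\Theta$, and $u^\varepsilon(t)=u(t)$ if $t\notin\Theta$.

The value at $T$ is fixed by left-continuity. Rule (b) simply moves the switch to the feedback from $t_j$ to $\sigma_j$. By (2), $x^\varepsilon=x$ on $[0,t_1]$. All asymptotic symbols below refer to $\varepsilon\to0+$, with the other parameters fixed.

[^2]: We use $u(t_j-\varepsilon)$ because its limit $v_j$ need not belong to $U$.

**Lemma 1.** *For small $\varepsilon$, the trajectory $x^\varepsilon$ is well defined, and $x^\varepsilon-x=O(\varepsilon)$ uniformly on $[0,T]$. Uniformly outside the intervals $I_j$,*

$$x^\varepsilon(t)=x(t)+\varepsilon z(t)+o(\varepsilon). \tag{5}$$

**Proof.** The rules give an equation $\dot x^\varepsilon=F(t,x^\varepsilon)+b^\varepsilon(t,x^\varepsilon)$, in which $b^\varepsilon$ vanishes outside the $I_j$. In a fixed narrow tube around the graph of $x$, the term $b^\varepsilon$ is bounded independently of $\varepsilon$. In the same tube, $\partial_2F$ is bounded, and continuous in $\xi$ uniformly in $t$. The $I_j$ have total length $O(\varepsilon)$, so (2) and Gronwall's inequality give $\Delta x:=x^\varepsilon-x=O(\varepsilon)$ while $x^\varepsilon$ stays in the tube. It therefore stays there up to $T$, and uniformly in $t$,

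$$\Delta\dot x=\partial_2F(t,x)^{\mathsf T}\Delta x+b^\varepsilon(t,x^\varepsilon)+o(\varepsilon).$$

On $I_j$, rules (a) and (b) give $b^\varepsilon(t,x^\varepsilon(t))=(\operatorname{sgn}\kappa_j)e_j+o(1)$. Let $\Phi$ be the transition matrix of the differential equation in (3). For $t$ outside the $I_j$, variation of constants yields

$$\Delta x(t)=\varepsilon\sum_{t_j\le t}\kappa_j\Phi(t,t_j)e_j+o(\varepsilon)=\varepsilon z(t)+o(\varepsilon).\qquad\square$$

**Lemma 2.** *Assume that $a_1<0$ and $a_1+\eta a_2<0$. Then $u^\varepsilon$ is admissible for all small $\varepsilon>0$.*

**Proof.** Put $\varphi(t)=g(x^\varepsilon(t))$. It suffices to show that $\varphi<0$ on $]t_1,T]$, for then (V4) also ensures that $u^\varepsilon$ takes values in $U$. By (5), uniformly outside the $I_j$,

$$\varphi(t)=g(x(t))+\varepsilon\,\partial g(x(t))^{\mathsf T}z(t)+o(\varepsilon). \tag{6}$$

While the feedback is applied, (V4) gives $\dot\varphi=0$ wherever $\varphi<0$. Hence, if $\varphi$ is negative at one point of a feedback interval, it is constant on that interval.

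*Step 1: the interval $\theta$.* We have $\varphi(t_1)=0$ and $\dot\varphi=a_1+o(1)<0$ on $I_1$. Thus $\varphi$ decreases to $\varepsilon a_1+o(\varepsilon)$ and keeps this value until $t_2$. On $I_2$,

$$\varphi(t)=\varepsilon a_1+(t-t_2)a_2+o(\varepsilon)\le\varepsilon\max\{a_1,\,a_1+\eta a_2\}+o(\varepsilon)<0.$$

From $\sigma_2$ to the end of $\theta$, the function $\varphi$ keeps the value $\varepsilon(a_1+\eta a_2)+o(\varepsilon)<0$.

*Step 2: the later feedback intervals.* For $j\ge3$, the feedback acts from $\sigma_j$ to the end of the maximal boundary interval that begins at $t_j$. At the time $\max\{t_j,\sigma_j\}$, formulas (4) and (6) give $\varphi=-\gamma\varepsilon+o(\varepsilon)<0$. So $\varphi$ has this value on the whole feedback interval.

*Step 3: the remaining intervals.* Each of these runs from an exit point $r$ to the next $\sigma_j$, or to $T$. In the first case, fix $s\in\,]r,t_j[$ such that $\dot g(x(t),u(t))\ge a_j/2$ on $[s,t_j[$. For small $\varepsilon$, the function $\varphi$ increases on $[s,\sigma_j]$, so there $\varphi\le\varphi(\sigma_j)<0$ by Step 2. In the second case, put $s=T$.

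It remains to consider $[r,s]$. Steps 1 and 2, compared with (6), show that $\partial g(x(r))^{\mathsf T}z(r)<0$. By continuity and $g(x(t))\le0$, formula (6) gives $\varphi<0$ on a fixed right neighborhood of $r$. On the rest of $[r,s]$, the function $g(x(t))$ has a negative upper bound by (V2), so again $\varphi<0$. □

## 3. The Adjoint Function and the Cost Increment

The *adjoint function* $\psi$ of a verifiable control is right-continuous, and absolutely continuous between the entry points. It satisfies

$$\dot\psi=-\partial_2F(t,x(t))\psi,\qquad \psi(T)=\partial q(x(T)). \tag{7}$$

At every entry point $t$,

$$\psi(t-)=\psi(t)-\mu(t)\,\partial g(x(t)),\qquad \mu(t)=\frac{\psi(t)^{\mathsf T}\Delta f(t)}{\partial g(x(t))^{\mathsf T}\Delta f(t)}, \tag{8}$$

where $\Delta f(t)=f(x(t),u(t-))-f(x(t),w(x(t)))$. These are equations (11)–(13) of [5], with the jump matrix written out. The increment of the pre-Hamiltonian is

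$$\Delta H(t,v)=\psi(t)^{\mathsf T}\big(f(x(t),v)-f(x(t),u(t))\big).$$

For $i=1,2$, we write $h_i=\Delta H(t_i,v_i)=\psi(t_i)^{\mathsf T}e_i$.

**Lemma 3.** *The variation defined in Section 2 satisfies*

$$q(x^\varepsilon(T))=Q(u)+\varepsilon\Big(h_1+\eta h_2-\gamma\sum_{j\ge3}\mu(t_j)\Big)+o(\varepsilon). \tag{9}$$

**Proof.** By (5) and (7), the coefficient of $\varepsilon$ is $\psi(T)^{\mathsf T}z(T)$. By (3) and (7), the product $\psi^{\mathsf T}z$ starts from zero and changes only at the points $t_j$. Its jumps at $t_1$ and $t_2$ are $h_1$ and $\eta h_2$.

For $j\ge3$ we have $e_j=\Delta f(t_j)$, so (8) gives $\psi(t_j-)^{\mathsf T}e_j=0$. Therefore $\psi(t_j-)^{\mathsf T}z(t_j-)=\psi(t_j-)^{\mathsf T}z(t_j)$. By (8) and (4), the jump at $t_j$ equals

$$\big(\psi(t_j)-\psi(t_j-)\big)^{\mathsf T}z(t_j)=\mu(t_j)\,\partial g(x(t_j))^{\mathsf T}z(t_j)=-\gamma\mu(t_j).\qquad\square$$

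## 4. The Two-Spike Necessary Optimality Condition

**Theorem 1 (main result; Theorem 2 of [5]).** *Let $u$ be a verifiable optimal control with a boundary interval $\theta$. For $t_1\le t_2$ in $\theta$ and $v_1,v_2\in U$, put $a_i=\dot g(x(t_i),v_i)$ and $h_i=\Delta H(t_i,v_i)$. Then:*

(i) *$a_1<0$ and $h_1=0$ imply $h_2\ge0$;*

(ii) *$a_2=0$ and $h_2<0$ imply $a_1\ge0$;*

(iii) *$a_1<0$ and $h_2<0$ imply $a_2>0$ and $h_1/a_1\le h_2/a_2$.*

**Proof.** We may take $\theta$ to be maximal. We claim that, if $a_1<0$, then

$$h_1+\eta h_2\ge0\quad\text{for every }\eta>0\text{ with }a_1+\eta a_2<0. \tag{10}$$

For $t_1<t_2$, Lemma 2 and optimality show that the bracket in (9) is nonnegative for every $\gamma>0$. Letting $\gamma\to0$ gives (10). For $t_1=t_2$, move the second point slightly to the right within $\theta$ and let it tend back. The strict inequality in (10) is preserved and the conclusion passes to the limit, since $x$, $u$ and $\psi$ are right-continuous.

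Now let $a_1<0$ and $h_2<0$. If $a_2\le0$, then (10) applies to every $\eta>0$, which is impossible for large $\eta$. Hence $a_2>0$. Letting $\eta$ increase to $-a_1/a_2$ in (10) and dividing by $a_1$, we obtain (iii).

A violation of (i) would give $0\le h_2/a_2<0$ by (iii). A violation of (ii) would give $a_2>0$ by (iii). □

The exit inequality in (V3) has not been used, so the theorem also holds when the exits are tangential. The same construction determines the sign of the adjoint jumps. This sign is stated in Section 9 of [5], where the proof for the general case is omitted.

**Corollary 1.** *If $u$ is verifiable and optimal, then $\mu\le0$ at every entry point.*

**Proof.** Omit the two spikes, call the given entry point $t_3$, and let $z=0$ before it. Replace $\gamma$ by $1$ in (4) for $j=3$. Then $\kappa_3<0$ and $x^\varepsilon=x$ up to $\sigma_3$. From there on, Lemma 1, Steps 2 and 3 of Lemma 2, and Lemma 3 apply with the same proofs. They give $-\mu(t_3)-\gamma\sum_{j\ge4}\mu(t_j)\ge0$. Let $\gamma\to0$. □

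## 5. Example

This example shows that equality can occur in (iii), and that convention (2) is needed. Take $n=2$, $x_0=0$, $g(\xi)=\xi_2$, $q(\xi)=\xi_1$ and $U=\{-1,0,1,2\}$. Let

$$f(\xi,v)=\operatorname{col}(-v,v)\quad\text{for } v=-1,0,1,\qquad f(\xi,2)=\operatorname{col}(e^{-\xi_1},0),$$

and extend $f$ to all real $v$ by polynomial interpolation. The sum $x_1+x_2$ never decreases, so every admissible control has $x_1(T)\ge-x_2(T)\ge0$. Thus $u\equiv0$ is optimal, with $x\equiv0$ and $\theta=[0,T[$. For $v_1=-1$ and $v_2=1$, we get $h_i/a_i=-\psi_1(t_i)$.

The feedback $w\equiv0$ satisfies (V4) and (2). It gives $\psi_1\equiv1$, so (iii) holds with equality. The feedback $w\equiv2$ satisfies (V4) but not (2). It gives $\psi_1(t)=e^{t-T}$, and the inequality in (iii) fails whenever $t_1<t_2$.

## 6. Connections with Earlier Results

The theorem, the pair of spikes, the use of the feedback $w$ and the adjoint function are all due to Korytowski and Szymkat [5]. If $\gamma$ were zero, (3) and (4) would reproduce the jump of the trajectory variation in their Lemma 1. The time $\sigma_j$ would then approximate the moment at which the perturbed trajectory hits the boundary. Admissibility would depend on the terms $o(\varepsilon)$, so the exact hitting time would be needed. With $\gamma>0$, the first-order terms suffice. Inequality (10) is the contrapositive of their Lemma 3, extended to $t_1=t_2$. Passing to the limit in (10), before any signs are examined, removes their case analysis, their Lemma 4 and the need for the one-spike condition.

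Lemma 1 above is the classical expansion for a packet of spikes [1,6], applied to the system $\dot x=F(t,x)$. Junction times are treated as free variables by Maurer and Vossen [7], in the study of sufficient conditions for bang-bang controls.

The closest precedent for the margin is the work of Dmitruk and Samylovskiy [8]. They obtain the sign of the state constraint multiplier, including its atoms, from strictly feasible variations followed by a passage to the limit. The estimates in Step 3 of Lemma 2 are of the same kind as their Lemmas 5.1 and 8.3. They consider a single boundary arc, on which the control lies in the interior of its set and admits uniformly small variations. Here the margin is produced by shifting switching times, which is possible for any set $U$ and any finite number of boundary intervals.

## References

1. Pontryagin, L.S.; Boltyanskii, V.G.; Gamkrelidze, R.V.; Mishchenko, E.F. *The Mathematical Theory of Optimal Processes*; Wiley: New York, NY, USA, 1962.
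2. Hartl, R.F.; Sethi, S.P.; Vickson, R.G. A survey of the maximum principles for optimal control problems with state constraints. *SIAM Rev.* **1995**, *37*, 181–218.
3. Vinter, R. *Optimal Control*; Birkhäuser: Boston, MA, USA, 2000.
4. Bourdin, L. Note on Pontryagin maximum principle with running state constraints and smooth dynamics – Proof based on the Ekeland variational principle. *arXiv* **2016**, arXiv:1604.04051.
5. Korytowski, A.; Szymkat, M. Necessary optimality conditions for a class of control problems with state constraint. *Games* **2021**, *12*, 9.
6. Dmitruk, A.V.; Osmolovskii, N.P. On the proof of Pontryagin's maximum principle by means of needle variations. *arXiv* **2014**, arXiv:1412.2363.
7. Maurer, H.; Vossen, G. Sufficient conditions and sensitivity analysis for optimal bang-bang control problems with state constraints. In *System Modeling and Optimization*; IFIP Adv. Inf. Commun. Technol. 312; Springer: Berlin, Germany, 2009; pp. 82–99.
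8. Dmitruk, A.; Samylovskiy, I. On the relation between two approaches to necessary optimality conditions in problems with state constraints. *J. Optim. Theory Appl.* **2017**, *173*, 391–420. Lemma numbers refer to arXiv:1705.03930.
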